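# The Exact Sample Exponent for Efficiently Learning Networks from Perturbed Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent's influencers can be PAC learned from $O(n/\varepsilon)$ examples of majority dynamics, but not in polynomial time unless $\mathbf{NP}=\mathbf{RP}$. We determine how much data removes this obstacle when opinions come from an arbitrary distribution and are then flipped independently with probability $\sigma$. For every fixed $\sigma\in(0,\frac12)$, assuming $\mathbf{NP}\ne\mathbf{RP}$, a polynomial-time learner can find a network of error $\varepsilon$ from $\mathrm{poly}(n)\,\varepsilon^{-a}$ examples if and only if
$$a\ \ge\ \frac{1}{4\sigma(1-\sigma)}.$$
The algorithm attaining this exponent handles unknown thresholds and needs no bound on the number of influencers. For all-but-$\kappa$ dynamics, exponent $1$ suffices. At small constant error, the boundary of tractability for majority dynamics lies at $\sigma$ of order $1/\log n$. The algorithm also works from a single trajectory of noisy threshold dynamics, with twice the exponent and no mixing assumption.

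**Keywords:** Social Networks, PAC Learning, Threshold Dynamics, Smoothed Analysis, Computational–Statistical Gaps

## 1 Introduction

Changes of opinion are often easier to observe than the relationships that cause them. An observer who wants to understand a population must then work backwards, from its behaviour to a network that explains it. The natural questions are how many observations this takes and whether the network can be computed from them.

Chistikov, Estrada, Paterson and Turrini [1] cast this as a probably approximately correct (PAC) learning problem. For majority dynamics, linearly many examples contain enough information, yet extracting a network from them is $\mathbf{NP}$-hard. Their experiments are more encouraging. A greedy heuristic rarely fails on random opinions, and its failures recede once examples are plentiful. This suggests that, when opinions contain some randomness, data can substitute for computation. We find the exact rate of this substitution.

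### 1.1 Our Contribution

We let opinions be arbitrarily correlated, except that each is flipped independently with probability $\sigma$ before the target agent reacts to it. Put
$$\alpha=\alpha(\sigma):=\frac1{4\sigma(1-\sigma)}.$$

Our main result has two halves. Every threshold protocol can be learned from $\mathrm{poly}(n,1/\sigma)\,(100/\varepsilon)^{\alpha}$ examples, in time polynomial in that number (Theorem 1). For majority and $\tau$-margin dynamics, no polynomial-time learner achieves a smaller exponent of $1/\varepsilon$, whatever polynomial in $n$ it is allowed, unless $\mathbf{NP}=\mathbf{RP}$ (Theorem 3). For instance, the optimal exponent is about $2.78$ at $\sigma=0.1$ and about $25.25$ at $\sigma=0.01$. With unlimited time, exponent $1$ always suffices.

The same methods give three further results.

- For fixed $\kappa$, all-but-$\kappa$ dynamics are efficiently learnable from a sample linear in $1/\varepsilon$, with no degree bound (Theorem 2).
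- At small constant error, majority dynamics are learnable in polynomial time when $\sigma=\Omega(1/\log n)$ and hard when $\sigma=o(1/\log n)$ (Corollary 1).
- If the agents themselves make random mistakes, one passively observed trajectory suffices (Theorem 4).

### 1.2 Related Literature

Hardness of learning threshold functions with $0/1$ weights goes back to Pitt and Valiant [2]. For networks, Qiu et al. [3] and Chistikov et al. [1] prove hardness and give algorithms for restricted classes, such as bounded degree. As in those works, our learner must return a network. A predictor with real weights can be found by linear programming, but it need not correspond to any influencer set.

Random perturbation of worst-case inputs is the idea behind smoothed analysis [4]. It has been applied to the perceptron [5], to product distributions [6] and, with bit flips, to improper agnostic learning of halfspaces [7].

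Trade-offs between time and data were first derived from cryptographic or average-case assumptions [8, 9]. Blanc, Koch, Strassle and Tan [10] obtain them from $\mathbf{NP}$-hardness, even against improper learners, for classes built from $\mathbf{NP}$ verifiers. Our lower bound shares a mechanism with theirs: the learner receives labels that no concept fits exactly, but too few to notice. Our concept class is simply the majority functions, and our bounds meet under $\mathbf{NP}\neq\mathbf{RP}$ alone. Learning from trajectories has been studied for bounded-degree Glauber dynamics [11] and for the voter model [12].

Several tools are borrowed. We run a perceptron on averaged statistics, in the style of [13, 14], and round by the pivotal method [15, 16]. Our correction to the perceptron update is a Boolean analogue of Tweedie's formula [17]. The constant $\alpha$ is familiar from reverse hypercontractivity [18], to which Lemma 2 is related. The reduction is in the spirit of tight hardness results for covering [19] and discrepancy [20].

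### 1.3 Paper Structure

Section 2 sets up the model and two tail bounds. Section 3 presents the algorithm, and Section 4 proves the matching hardness result. Section 5 treats trajectories, and Section 6 discusses open questions. Proofs omitted from the main text are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Social Networks

Under synchronous updates, a directed network can be learned one agent at a time. Fix a target agent $i$ and let $N=[n]$ be the other agents. A *labelling* is a vector $x\in\{0,1\}^N$, where $x_j=1$ means that $j$ disagrees with $i$. For $F\subseteq N$, let $\mathbf 1_F$ be its indicator vector and let $S_F=S_F(x)=\sum_{j\in F}x_j$.

A *hypothesis* $(F,r)$ predicts that $i$ changes opinion exactly when $S_F\ge r$. A *protocol family* $\mathcal P$ is a list of integer pairs $(k,r)$ with $0\le k\le n$ and $0\le r\le k+1$. A hypothesis is *admissible* if $(|F|,r)\in\mathcal P$. The main examples are the following.

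1. **All-but-$\kappa$:** $r=\max\{0,k-\kappa\}$.
2. **$\tau$-margin:** $r=\min\{k+1,\lfloor (k+\tau)/2\rfloor+1\}$. The case $\tau=0$ is *majority dynamics*.
3. **Unknown threshold:** $\mathcal P$ contains every pair.

### 2.2 PAC Learning from Perturbed Opinions

**Definition 1.** For $\sigma\in(0,\frac12]$, a distribution $\mathcal D$ of labellings is *$\sigma$-smooth* if it is obtained by drawing $z\in\{0,1\}^N$ from some distribution and flipping each coordinate independently with probability $\sigma$. We write $\pi_j=\mathbb P[x_j=1\mid z]\in\{\sigma,1-\sigma\}$.

Every mixture of product distributions with marginals in $[\sigma,1-\sigma]$ is $\sigma$-smooth, since each marginal is a mixture of the two extremes. In particular, flip rates may differ between agents, and $\sigma$-smoothness implies $\sigma'$-smoothness for $\sigma'\le\sigma$.

The learner knows $\mathcal P,\sigma,\varepsilon$ and $\delta$. It receives independent examples $(x,y)$ with $x\sim\mathcal D$ and $y=\mathbb 1[S_G\ge r]$, where $(G,r)$ is an unknown admissible hypothesis. It never sees $z$. It *$(\varepsilon,\delta)$-learns* if, with probability at least $1-\delta$, it returns an admissible hypothesis that mispredicts $y$ with probability at most $\varepsilon$.

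There are at most $(n+2)2^n$ hypotheses. Hence $O((n+\log\frac1\delta)/\varepsilon)$ examples suffice when time is unlimited.

### 2.3 Fractional Influencer Sets

We relax influencer sets of size $k\ge1$ to the polytope
$$\mathcal W_k=\Big\{w\in[0,1]^N:\ \sum_j w_j=k\Big\}.$$

**Lemma 1.** *Given $w\in\mathcal W_k$, one can sample in polynomial time a set $F\sim\mathrm{Round}(w)$ of size exactly $k$ such that, for every positive vector $c$,*
$$\mathbb E\prod_{j\in F}c_j\le\big(\langle w,c\rangle/k\big)^k .$$

Given $z$, a rounded set therefore obeys the Chernoff bounds of a binomial variable. The next lemma bounds the tails of the true influencer set from the other side. Here $\mathrm{KL}$ is the binary relative entropy, with natural logarithms.

**Lemma 2.** *Let $S$ be a sum of $k$ independent Bernoulli variables with parameters in $\{\sigma,1-\sigma\}$, and let $\mathbb ES=ka$. For every integer $0\le t\le k$,*
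$$\mathbb P[S=t]\ \ge\ \frac1{k+1}\exp\big(-\alpha\,k\,\mathrm{KL}(t/k\,\|\,a)\big).$$

Informally, these lemmas explain the exponent. Given $z$, the true count has variance $k\sigma(1-\sigma)$, whereas a rounded count can have variance close to $k/4$. The ratio is $\alpha$. So if rounding crosses the threshold with probability $\varepsilon$, the true count reaches it with probability about $\varepsilon^\alpha$. Examples on the threshold are the ones that reveal individual influencers.

## 3 Theoretical Results for Threshold Dynamics

**Theorem 1.** *There is an algorithm that, for every protocol family and all $\sigma\in(0,\frac12]$ and $\varepsilon,\delta\in(0,\frac12)$, $(\varepsilon,\delta)$-learns under every $\sigma$-smooth distribution from*
$$m=O\!\left(\frac{n^7}{\sigma^5}\Big(n^2+\log\frac1\delta\Big)\Big(\frac{100}{\varepsilon}\Big)^{\alpha}\right)$$
*examples, in time polynomial in $m$.*

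We have not optimised the factor in $n$. The algorithm uses the parameters
$$\varepsilon_0=\frac{\varepsilon}{100},\qquad p_0=\frac{\sigma\varepsilon_0^{\alpha}}{4n^2},\qquad \eta=\frac{\sigma}{100n^2},\qquad \zeta=\frac{\eta\sigma^2p_0}{2n},\qquad \gamma=\frac{\sigma}{5n}.$$
Rounding $p_0$ down to a power of two does not affect the proofs.

The data enter only through estimated probabilities. Let $\mathcal Q$ consist of the events $\{y=b,\ x\in H\cap H'\}$, where $b\in\{0,1\}$ and $H,H'$ are halfspaces. The cube has $2^{O(n^2)}$ halfspaces, so $|\mathcal Q|=2^{O(n^2)}$. We call estimates $\hat{\mathbb P}$ *accurate* if
$$|\hat{\mathbb P}(E)-\mathbb P(E)|\le\eta\,\mathbb P(E)+\zeta\qquad\text{for all }E\in\mathcal Q. \tag{1}$$

To *mirror* the problem is to replace $(x,y,r)$ by $(\mathbf 1-x,\,1-y,\,k-r+1)$. This preserves the influencer set, smoothness and accuracy, and it exchanges the two kinds of prediction error.

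> **Algorithm 1 (Denoised perceptron).**
>
> Build a list of candidates by treating each $(k,r)\in\mathcal P$ as follows. If $r\in\{0,k+1\}$, list $(F,r)$ for any $F$ of size $k$. Otherwise, run the two walks below.
>
> Each walk starts at $w=(k/n,\dots,k/n)$ and takes $\lfloor n^2/\gamma^2\rfloor+1$ steps. A step computes a vector $\hat g$. If $\hat g\neq0$, it replaces $w$ by the Euclidean projection of $w+\frac{\gamma}{n}\hat g/\|\hat g\|_\infty$ onto $\mathcal W_k$.
>
> **Plain walk.** List $(F,r)$, where $F$ indexes the $k$ largest coordinates of $w$. Define
> $$E_1=\{y=1,\ \langle w,x\rangle\le r-\tfrac1{4n}\},\qquad E_0=\{y=0,\ \langle w,x\rangle\ge r-1+\tfrac1{4n}\},$$
> and set $\hat g_j=\hat{\mathbb P}[E_1,\,x_j=1]-\hat{\mathbb P}[E_0,\,x_j=1]$.
>
> **Denoised walk.** Draw $R=\Theta\big(\log(n/(\sigma\delta))/(\eta\zeta)\big)$ independent sets $F\sim\mathrm{Round}(w)$ and list each $(F,r)$. Let $\bar{\mathbb P}$ denote the average of $\hat{\mathbb P}$ over these sets. If $\bar{\mathbb P}[y=0,S_F\ge r]>\bar{\mathbb P}[y=1,S_F<r]$, mirror the problem for this step. Set
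> $$\hat g_j=\bar{\mathbb P}[y=1,\ S_F<r,\ x_j=1]+\sigma(1-\sigma)\,\bar{\mathbb P}[y=1,\ j\in F,\ S_{F\setminus\{j\}}=r-1]. \tag{2}$$
>
> **Return** the candidate $(F,r)$ minimising $\hat{\mathbb P}[y=1,S_F<r]+\hat{\mathbb P}[y=0,S_F\ge r]$.

The first term of (2) is an ordinary perceptron update on the mistakes of the rounded set. The second gives extra credit to pivotal agents. Their sum estimates the update we would make if we could see the hidden vector $\pi$ in place of $x$. This allows us to compare Lemmas 1 and 2 separately for each $z$, with no loss in the exponent.

Which walk succeeds depends on the *boundary probability*
$$p:=\mathbb P\big[S_G\in\{r-1,r\}\big].$$

**Proposition 1.** *Suppose that the estimates are accurate and that the target $(G,r)$ has $1\le r\le|G|$.*

*(a) If $p\ge p_0$, the plain walk lists $(G,r)$ itself. This holds for any positive value of $p_0$, with $\zeta$ defined accordingly.*

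*(b) If $p<p_0$, then with probability at least $1-\delta/2$ the denoised walk lists a hypothesis of error at most $\varepsilon/2$.*

Under all-but-$\kappa$ dynamics, every change of opinion occurs within distance $\kappa$ of the threshold. Only the plain walk is then needed.

**Theorem 2.** *All-but-$\kappa$ dynamics can be $(\varepsilon,\delta)$-learned under every $\sigma$-smooth distribution from $(n/\sigma)^{\kappa+O(1)}\log(1/\delta)/\varepsilon$ examples, in time polynomial in that number.*

## 4 Hardness for Learning from Fewer Examples Under Majority Dynamics

**Theorem 3.** *Fix $\tau\ge0$, $\sigma\in(0,\frac12)$, $a<\alpha(\sigma)$ and $C>0$. Suppose that, for all $n$ and $\varepsilon$, an algorithm $(\varepsilon,\frac13)$-learns $\tau$-margin dynamics under every $\sigma$-smooth distribution from $O(n^C\varepsilon^{-a})$ examples, in time $\mathrm{poly}(n,1/\varepsilon)$. Then $\mathbf{NP}=\mathbf{RP}$. This remains true if the algorithm may return any hypothesis $(F,r)$, admissible or not.*

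We use two published results.

**Label Cover** [21, 22]. For every $\chi>0$ there is a finite alphabet $\Lambda$ for which the following problem is $\mathbf{NP}$-hard. The input is a biregular bipartite graph with a map $\psi_{uv}:\Lambda\to\Lambda$ on each edge $uv$, where $u$ is on the left. An assignment $\ell$ of symbols to vertices satisfies $uv$ if $\psi_{uv}(\ell(u))=\ell(v)$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\chi$ can.

**Kolmogorov's converse inequality** [23, Lemma 8.1]. For every $\nu>0$ there are $K\ge1$ and $c\in(0,\nu]$ with the following property. Let $\Xi$ be a sum of independent centred variables, each bounded in absolute value by $B$, and let $s^2=\operatorname{Var}\Xi>0$. If $t\ge Ks$ and $tB\le cs^2$, then
$$\mathbb P[\Xi>t]\ge\exp\big(-(1+\nu)t^2/(2s^2)\big).$$

The core of the proof is a gap between two error exponents.

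**Proposition 2.** *Fix $\tau\ge0$ and $\nu\in(0,\frac1{20}]$ with $1/\nu$ an integer. There is a constant $L_0\ge1$ such that the following holds. Take a Boolean formula of size $d$, a rational $\sigma\in(0,\frac{1-\nu}2]$ and an integer $L\ge L_0$. In time polynomial in $d$, $L$, $1/\sigma$ and the length of $\sigma$, one can construct and sample a distribution of pairs $(x,y')$ on $n$ agents, where $d\le n\le \mathrm{poly}(d,1/\sigma)L$ and $x$ is $\sigma$-smooth, such that:*

*(i) if the formula is satisfiable, some $\tau$-margin hypothesis mispredicts $y'$ with probability at most $e^{-(1-5\nu)\alpha L}$;*

*(ii) otherwise, every hypothesis mispredicts $y'$ with probability at least $\frac12e^{-(1+10\nu)L}$.*

*Proof.* Reduce the formula to Label Cover with $\chi=\nu^{13}/27$.

We first make the graph regular. If its sides are $V_1,V_2$, replace each vertex of $V_1$ by $|V_2|$ copies and each vertex of $V_2$ by $|V_1|$ copies. Join all copies of adjacent vertices, keeping the constraints. The optimum is unchanged, as one sees by choosing a random copy of each vertex.

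By taking disjoint copies, we may also assume that the number $M$ of vertices is a multiple of $2/\nu$ and is at least $\max\{d,\nu^{-7}\}$. The graph is regular and bipartite, so we can partition its edges into perfect matchings.

**Construction.** A *block* contains an agent $(v,l)$ for each vertex $v$ and symbol $l$, together with $\nu M$ further agents called *anchors*. Let $n_0$ be its size. With rational $K,c$ from Kolmogorov's inequality, put
$$\rho=1-2\sigma,\qquad \beta=\frac1\alpha\Big(\frac{c}{4Kn_0}\Big)^2,\qquad \mu=\rho\beta\nu M .$$
Then $\rho\ge\nu$, $1-\rho^2=1/\alpha$, $\beta\le\nu$ and $\beta\le1/(2\alpha M)$.

Draw a pattern $U\in\{\pm1\}^{n_0}$ in one of three ways. All random signs below are uniform and independent.

- **Signal** (probability $\beta$). Anchors get $+1$. Agents of left vertices get one common random sign, and agents of right vertices get its negative.
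- **Size test** (probability $\nu$). Choose a vector $(\omega_v)$ uniformly among the $\pm1$ vectors with $\sum_v\omega_v=-\nu M$. Anchors get $+1$ and $(v,l)$ gets $\omega_v$. Multiply the whole pattern by a random sign.
- **Edge test** (probability $1-\nu-\beta$). Choose one of the perfect matchings uniformly. For each of its edges $uv$ and each symbol $l$, draw a random sign $\omega_{uv,l}$. Agent $(u,l)$ gets $\omega_{uv,\psi_{uv}(l)}$, and $(v,l)$ gets $-\omega_{uv,l}$. A fixed half of the anchors get one common random sign, and the other half get its negative.

Let $L_0=\lceil\max\{K^2,\tau\}\rceil$ and take $T=\lceil2ML/\mu^2\rceil$ blocks. Then $n=Tn_0$ has the required size, and
$$L\le \frac{T\mu^2}{2M}\le(1+\nu)L. \tag{3}$$
Draw independent patterns for the blocks and multiply them all by one random sign $Y$. Flip each coordinate with probability $\sigma$ to obtain $X$. Output $x=(X+\mathbf 1)/2$ and $y'=\mathbb 1[Y=1]$.

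For a set $F$ of agents, let $W_F=Y\langle\mathbf 1_F,X\rangle$. This variable is independent of $Y$ and is a sum of independent contributions from the blocks. If $A$ is a subset of one block containing a fraction $\lambda$ of its anchors, then
$$\mathbb EW_A=\mu\lambda,\qquad \operatorname{Var}W_A=\rho^2\operatorname{Var}\langle\mathbf 1_A,U\rangle+(1-\rho^2)|A|. \tag{4}$$

**Satisfiable formulas.** Let $\ell$ satisfy every edge. In each block, let $G$ contain the set $A$ of all anchors and all agents $(v,\ell(v))$. Then $\langle\mathbf 1_A,U\rangle$ equals $\nu M$ on a signal and $0$ on both tests. By (4),
$$\mathbb EW_A=\mu\le\frac{\nu}{2\alpha},\qquad \operatorname{Var}W_A\le\beta\nu^2M^2+\frac{(1+\nu)M}\alpha\le\frac{(1+2\nu)M}{\alpha}.$$
Also $|W_A-\mu|\le4M$ and $\tau\le L\le\nu T\mu$.

The $\tau$-margin protocol on $G$ predicts $y'$ correctly whenever $W_G>\tau$. Bernstein's inequality and (3) give
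$$\mathbb P[W_G\le\tau]\le\exp\left(-\frac{(1-\nu)^2T\mu^2}{2\big((1+2\nu)M/\alpha+4M\mu/3\big)}\right)\le\exp\left(-\frac{(1-\nu)^2}{1+3\nu}\,\alpha L\right).$$
This proves (i).

**Unsatisfiable formulas: one block.** We claim that every subset $A$ of a block, with anchor fraction $\lambda$, satisfies
$$\operatorname{Var}W_A\ge(1-4\nu)M\lambda^2. \tag{5}$$
Write $\Phi=\operatorname{Var}\langle\mathbf 1_A,U\rangle$. If $\Phi\ge M\lambda^2/\nu^2$, then (5) follows from (4) and $\rho\ge\nu$. So assume $\Phi<M\lambda^2/\nu^2$.

Let $f_v$ count the agents $(v,l)$ in $A$. Let $\bar f$ and $Q$ be the averages of $f_v$ and $f_v^2$. In the size test, the $\omega_v$ have mean $-\nu$, variance $1-\nu^2$ and pairwise covariance $-(1-\nu^2)/(M-1)$. The variance of $\langle\mathbf 1_A,U\rangle$ under this test is therefore
$$\nu^2M^2(\lambda-\bar f)^2+(1-\nu^2)\frac{M^2}{M-1}(Q-\bar f^{\,2}).$$
By the law of total variance, this is at most $\Phi/\nu<M\lambda^2/\nu^3$. Since $M\ge\nu^{-7}$, we obtain
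$$|\bar f-\lambda|\le\nu\lambda,\qquad Q\le3\lambda^2/\nu^3 .$$

Call an edge $uv$ *consistent* if $A$ contains both $(u,l)$ and $(v,\psi_{uv}(l))$ for some $l$. Let $b$ be the fraction of consistent edges. Assigning each vertex a random one of its symbols in $A$, where it has any, shows that
$$\mathbb E_{uv}\big[\mathbb 1[uv\text{ consistent}]/(f_uf_v)\big]\le\chi,$$
where inconsistent edges contribute zero. Regularity gives $\mathbb E_{uv}[f_uf_v]\le Q$, so $b^2\le\chi Q$ by Cauchy–Schwarz. A second application of Cauchy–Schwarz yields
$$\mathbb E_{uv}\Big[\mathbb 1[uv\text{ consistent}]\,\frac{f_u+f_v}2\Big]\le\sqrt{bQ}\le\chi^{1/4}Q^{3/4}\le\nu\lambda .$$

On an inconsistent edge of the chosen matching, no sign $\omega_{uv,l}$ is used by members of $A$ at both ends. That edge thus contributes at least $f_u+f_v$ to the variance. The matching has $M/2$ edges, so the edge test has variance at least $M(\bar f-\nu\lambda)\ge(1-2\nu)M\lambda$.

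This test has probability at least $1-2\nu$, so $\Phi\ge(1-4\nu)M\lambda$. Moreover, $|A|\ge M\bar f\ge(1-\nu)M\lambda$. Now (4) and $\lambda\le1$ give (5).

**Unsatisfiable formulas: all blocks.** Let $F$ contain $J$ anchors in total, with fractions $\lambda_1,\dots,\lambda_T$ in the blocks. We show that
$$\mathbb P[W_F\le0]\ge e^{-(1+10\nu)L}. \tag{6}$$

Suppose first that $\beta J\le\frac14$. With probability at least $\frac34$, no block containing an anchor of $F$ draws a signal. Conditioned on this, $W_F$ is symmetric. Hence $\mathbb P[W_F\le0]\ge\frac38>e^{-1}$, which implies (6).

Now suppose that $\beta J>\frac14$, and let $s^2=\operatorname{Var}W_F$. By (4), we have $s^2\ge J/\alpha>1/(4\alpha\beta)$ and $\mathbb EW_F\le\beta J\le\alpha\beta s^2$. For $t=\max\{\mathbb EW_F,Ks\}$, it follows that
$$t/s^2\le2K\sqrt{\alpha\beta}=c/(2n_0).$$
Thus Kolmogorov's inequality applies to $\mathbb EW_F-W_F$, with $B=2n_0$. By (5), Cauchy–Schwarz and (3),
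$$\frac{(\mathbb EW_F)^2}{2s^2}\le\frac{\mu^2(\sum_h\lambda_h)^2}{2(1-4\nu)M\sum_h\lambda_h^2}\le\frac{1+\nu}{1-4\nu}L.$$
Since $K^2\le L$, the same bound holds for $t^2/(2s^2)$. Finally, $(1+\nu)^2/(1-4\nu)\le1+10\nu$, which proves (6).

A hypothesis on $F$ predicts a change exactly when $\langle\mathbf 1_F,X\rangle>\theta$, for some real $\theta$. If $\theta\ge0$, it errs whenever $Y=1$ and $W_F\le0$. If $\theta<0$, it errs whenever $Y=-1$ and $W_F\le0$. In both cases (6) gives (ii). ∎

*Proof of Theorem 3.* We may assume $a\ge1$, since $\alpha>1$. By increasing $\sigma$ slightly, we may also assume that it is rational. Choose $\nu\le\min\{\frac1{20},1-2\sigma\}$, with $1/\nu$ an integer, such that $(1-5\nu)\alpha>(1+10\nu)a$.

Given a formula of size $d$, apply Proposition 2 with $L=\lceil C'\ln d\rceil$. Put $q=e^{-(1-5\nu)\alpha L}$, and let $\varepsilon$ be $e^{-(1+10\nu)L}/16$ rounded down to a power of two. The learner uses $m=O(n^C\varepsilon^{-a})$ examples. For a large enough constant $C'$, we have $mq\to0$ and $q/\varepsilon\to0$ as $d\to\infty$. Both $n$ and $1/\varepsilon$ are polynomial in $d$.

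Run the learner on $m$ pairs $(x,y')$, rejecting if it fails to return a hypothesis within its time bound. If the formula is satisfiable, then with probability at least $1-mq$ all labels agree with the hypothesis in (i). The sample is therefore within total variation distance $mq$ of a legitimate one. With probability at least $\frac23-o(1)$, the output mispredicts $y'$ with probability at most $\varepsilon+q\le2\varepsilon$.

If the formula is unsatisfiable, every hypothesis mispredicts $y'$ with probability at least $8\varepsilon$. A further $O(1/\varepsilon)$ pairs distinguish these cases with probability $0.99$. Thus $\mathbf{NP}\subseteq\mathbf{BPP}$, which implies $\mathbf{NP}=\mathbf{RP}$ [24]. ∎

Theorems 1 and 3 together prove the equivalence stated in the abstract. The reduction also shows how much randomness is needed at constant error.

**Corollary 1.** *There is $\varepsilon_*>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_*]$. Under $\sigma(n)$-smooth distributions, majority dynamics can be $(\varepsilon,\frac13)$-learned in time $\mathrm{poly}(n)$ if $\sigma(n)=\Omega(1/\log n)$. They cannot if $\sigma(n)=o(1/\log n)$, unless $\mathbf{NP}=\mathbf{RP}$.*

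*Proof.* The first claim follows from Theorem 1 and $\alpha\le1/(2\sigma)$.

For the second, take $\nu=\frac1{20}$, $L=L_0$ and $\varepsilon_*=e^{-3L_0/2}/16$. Suppose the learner runs in time $O(n^C)$. Apply Proposition 2 with flip rate $\sigma'=1/\lceil C'\ln d\rceil$. For large $d$ we have $n\le d^{C''}$, with $C''$ independent of $C'$. The error in (i) is $q\le d^{-3C'/16}$, so $n^Cq\to0$ when $C'$ is large.

Since $n\ge d$, eventually $\sigma(n)\le\sigma'$, and the distribution is $\sigma(n)$-smooth. The last two paragraphs of the proof of Theorem 3 now apply, with $\varepsilon_*$ in place of $\varepsilon$. ∎

## 5 Learning from a Single Trajectory

The perturbations can come from the dynamics themselves. Suppose each of $n+1$ agents has its own admissible influencer set and threshold. In every round, agent $j$ computes its *intended* opinion. It then adopts the opposite one with an unknown probability $\sigma_j\in[\sigma,\frac13]$, independently of everything else. For majority rules, this is a synchronous version of the majority-vote model [25].

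The learner sees the opinions in rounds $0,\dots,m+1$, from an arbitrary start. For a given target agent, let $\mathcal D_t$ be the law of its labelling in round $t$, conditioned on all earlier rounds. Put $\bar{\mathcal D}=\frac1m\sum_{t=1}^m\mathcal D_t$.

**Theorem 4.** *From one trajectory of length $m=\mathrm{poly}(n,1/\sigma,\log\frac1\delta)\,(100/\varepsilon)^{2\alpha}$, one can compute an admissible hypothesis for every agent in time $\mathrm{poly}(m)$. With probability at least $1-\delta$, every hypothesis has error at most $\varepsilon$ under its agent's $\bar{\mathcal D}$, and reproduces that agent's intended update from all but $\varepsilon m$ of the rounds $1,\dots,m$.*

The guarantee concerns the situations that the trajectory explores. This is why it needs no assumption on degrees or mixing times.

## 6 Discussion

For perturbed opinions, the computational difficulty of majority dynamics has an exact price in data: the exponent of $1/\varepsilon$ becomes $1/(4\sigma(1-\sigma))$. All-but-$\kappa$ dynamics with fixed $\kappa$ do not pay this price, so the two protocol families of [1] are separated even without a degree bound.

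The lower bound concerns worst-case smooth distributions and learners that return unweighted networks. It does not describe the heuristic of [1] on uniform opinions. We also do not know whether the exponent $2\alpha$ in Theorem 4 is optimal. Other open questions are the best dependence on $n$, and the exact exponent for rules that require a fixed fraction of influencers other than one half.

## Appendix A: Full Proofs

We use three facts.

**(F1)** A sum of independent Bernoulli variables with mean $u$ is unimodal and has a mode in $\{\lfloor u\rfloor,\lceil u\rceil\}$ [26].

**(F2)** If $s,s'\in\{0,\dots,|F|\}$ and $|s-s'|=1$, then $\mathbb P[S_F=s'\mid z]\le(n/\sigma)\,\mathbb P[S_F=s\mid z]$. Indeed, each labelling with count $s'$ is one flip away from a labelling with count $s$. A flip changes the probability by a factor of at most $1/\sigma$, and each labelling has $n$ neighbours.

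**(F3)** An average of $m$ independent $[0,1]$-valued variables of mean $u$ lies within $\eta u+\zeta$ of $u$, except with probability at most $2e^{-m\eta\zeta/3}$. This follows from Bernstein's inequality.

**Proof of Lemma 1.** For any $w\in[0,1]^N$ with integer sum, we construct a random set of that size such that
$$\mathbb E\prod_{j\in F}c_j\le\exp\sum_jw_j(c_j-1)\qquad\text{for all positive }c. \tag{7}$$
Applying (7) to $kc/\langle w,c\rangle$ and using $|F|=k$ then proves the lemma.

We use induction on the number of coordinates. If $w$ is integral, return its support. Otherwise two coordinates, say $1$ and $2$, are fractional. Replace them by one coordinate $*$ and sample recursively, as follows.

If $w_1+w_2\le1$, set $w_*=w_1+w_2$. When $*$ is selected, replace it by $1$ or $2$, with probabilities proportional to $w_1,w_2$. Then (7) follows by induction with $c_*=(w_1c_1+w_2c_2)/w_*$.

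If $w_1+w_2>1$, set $w_*=w_1+w_2-1$. When $*$ is selected, take both agents. Otherwise take agent $1$ with probability $(1-w_2)/(1-w_*)$, and agent $2$ with the remaining probability. Put
$$A=\frac{(1-w_2)c_1+(1-w_1)c_2}{1-w_*},\qquad c_*=\frac{c_1c_2}{A}.$$
The expectation in (7) is $A$ times that of the smaller instance. Since $A$ lies between $c_1$ and $c_2$, we have $A+c_*\le c_1+c_2$. Hence
$$A+w_*c_*\le(1-w_*)A+w_*(c_1+c_2)=w_1c_1+w_2c_2.$$
Together with $A\le e^{A-1}$, this completes the induction. ∎

**Proof of Lemma 2.** Tilt the distribution by $e^{sS}$. The variables remain independent, with parameters $\pi_j(s)=\pi_je^s/(1-\pi_j+\pi_je^s)$. Let $a(s)$ be their average, so that $a'(s)$ is the average of $\pi_j(s)(1-\pi_j(s))$. We claim that
$$a(s)(1-a(s))\le\alpha\,a'(s). \tag{8}$$

The tilted parameters take two values $P,Q$, in proportions $\lambda$ and $1-\lambda$. Tilting preserves their odds ratio $((1-\sigma)/\sigma)^2$. With $A=P(1-P)$ and $B=Q(1-Q)$, this gives
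$$P(1-Q)+Q(1-P)=\Big(\frac{1-\sigma}{\sigma}+\frac{\sigma}{1-\sigma}\Big)\sqrt{AB}=(4\alpha-2)\sqrt{AB}.$$
Consequently,
$$a(s)(1-a(s))=\big(\lambda\sqrt A+(1-\lambda)\sqrt B\big)^2+(\alpha-1)\cdot4\lambda(1-\lambda)\sqrt{AB}.$$
The square is at most $\lambda A+(1-\lambda)B=a'(s)$. Also $4\lambda(1-\lambda)\sqrt{AB}\le2\sqrt{\lambda A\,(1-\lambda)B}\le a'(s)$. This proves (8).

Let $h(s)=\operatorname{logit}a(s)-\operatorname{logit}a$. By (8), $h'\ge1/\alpha$. So $h(s)$ has the sign of $s$, and $|s|\le\alpha|h(s)|$.

The relative entropy of the tilted law from the original is $J(s)=ks\,a(s)-\ln\mathbb Ee^{sS}$, with derivative $ks\,a'(s)$. The function $k\,\mathrm{KL}(a(s)\|a)$ has derivative $kh(s)a'(s)$. Integrating from $0$, in either direction, gives
$$J(s)\le\alpha k\,\mathrm{KL}(a(s)\|a).$$

For $0<t<k$, choose $s$ with $ka(s)=t$. By (F1), the tilted probability of $S=t$ is at least $1/(k+1)$. The original probability is $e^{-J(s)}$ times the tilted one, which proves the bound. For $t=0$ or $t=k$, let $s\to-\infty$ or $s\to\infty$, respectively, and note that $J(s)\to-\ln\mathbb P[S=t]$. ∎

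The next lemma is where the two tail bounds meet. It shows that the mistakes of a rounded set, measured through $\pi$, point towards the true influencers.

**Lemma 3.** *Let $1\le r\le k=|G|$, $p\le p_0$ and $w\in\mathcal W_k$. Let $Z$ be a set of values of $z$ on which $\langle\mathbf 1_G,\pi\rangle\ge r-\frac12$. For $F\sim\mathrm{Round}(w)$ independent of $(z,x)$, define*
$$\phi(z)=\mathbb 1[z\in Z]\ \mathbb P[S_F<r\mid z],\qquad \bar\phi=\mathbb E\,\phi(z),\qquad g^\circ=\mathbb E[\phi(z)\,\pi].$$
*If $\bar\phi>2\varepsilon_0$, then $\langle g^\circ,\mathbf 1_G-w\rangle\ge\sigma(\bar\phi-2\varepsilon_0)$.*

*Proof.* For $u\in[\sigma k,(1-\sigma)k]$, let $I(u)=k\,\mathrm{KL}\big(\frac{r-1}k\,\|\,\frac uk\big)$ if $u\ge r-1$, and $I(u)=0$ otherwise. This function is convex and differentiable. For $u\ge r-1$ and $a=u/k$,
$$I'(u)=\frac{a-(r-1)/k}{a(1-a)}.$$
Hence $0\le I'\le1/\sigma$ throughout.

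For $z\in Z$, put $u_G=\langle\mathbf 1_G,\pi\rangle$, $u_w=\langle w,\pi\rangle$, $\Delta=u_G-u_w$ and $b=e^{-I(u_G)}$. We have
$$\phi\le e^{-I(u_w)},\qquad b^\alpha\le2n\,\mathbb P[S_G=r-1\mid z]. \tag{9}$$
The first inequality is the Chernoff bound obtained from Lemma 1 with $c_j=1-\pi_j+\pi_je^s$, optimised over $s\le0$. The second is Lemma 2.

Let $u_0$ be the least point of the interval with $I(u_0)\ge\ln(1/\varepsilon_0)$, or its right endpoint if there is none. Put $\lambda=I'(u_0)$. We bound $\lambda\phi\Delta$ for each $z\in Z$, using $s\ln(s/t)\ge s-t$ for $s,t>0$.

- Suppose $b\le\varepsilon_0$. Then $u_G\ge u_0$ and $I(u_0)\ge\ln(1/\varepsilon_0)$. Convexity gives
$$\ln(1/\phi)\ge I(u_w)\ge I(u_0)+\lambda(u_w-u_0)\ge\ln(1/\varepsilon_0)-\lambda\Delta.$$
Thus $\lambda\phi\Delta\ge\phi\ln(\phi/\varepsilon_0)\ge\phi-\varepsilon_0$.
- Suppose $b>\varepsilon_0$ and $\Delta\ge0$. Then $u_w\le u_G\le u_0$, so $\ln(\phi/b)\le I(u_G)-I(u_w)\le\lambda\Delta$. Thus $\lambda\phi\Delta\ge\phi-b$.
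- Suppose $b>\varepsilon_0$ and $\Delta<0$. Then $\phi\le b$, so $\lambda\phi\Delta\ge-nb/\sigma\ge\phi-2nb/\sigma$.

By (9),
$$\mathbb E\big[b\,\mathbb 1[z\in Z,\ b>\varepsilon_0]\big]\le\varepsilon_0^{1-\alpha}\cdot2np_0\le\frac{\sigma\varepsilon_0}{2n}.$$
Averaging the three cases therefore gives $\lambda\,\mathbb E[\phi\Delta]\ge\bar\phi-2\varepsilon_0>0$. The lemma follows because $0\le\lambda\le1/\sigma$ and $\mathbb E[\phi\Delta]=\langle g^\circ,\mathbf 1_G-w\rangle$. ∎

**Proof of Proposition 1.** Consider the walks for the true pair $(k,r)$. Call a step *productive* if $\hat g\neq0$ and $\langle\hat g,\mathbf 1_G-w\rangle\ge\gamma\|\hat g\|_\infty$.

Projection does not increase the distance to $\mathbf 1_G$. A productive step therefore lowers $\|w-\mathbf 1_G\|_2^2$ by at least $2\gamma^2/n-\gamma^2/n=\gamma^2/n$. This quantity starts at no more than $n$, so each walk has an unproductive step. We show that such a step lists the desired hypothesis. Throughout, we use $\|\mathbf 1_G-w\|_1\le n$.

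*(a)* Suppose a plain step does not list $G$. Then some $j\in G$ has $w_j\le1-\frac1{2n}$. Otherwise all coordinates in $G$ would exceed $\frac12$, and the rest would sum to less than $\frac12$.

Take two labellings that differ only at $j$ and have $S_{G\setminus\{j\}}=r-1$. Their labels are $0$ and $1$, while their values of $\langle w,x\rangle$ differ by at most $1-\frac1{2n}$. So at least one of them lies in $E=E_0\cup E_1$. By smoothness,
$$\mathbb P(E)\ge\sigma\,\mathbb P[S_{G\setminus\{j\}}=r-1].$$
Write $a_s=\mathbb P[S_{G\setminus\{j\}}=s\mid z]$. By (F2),
$$\mathbb P\big[S_G\in\{r-1,r\}\mid z\big]=a_{r-1}+\pi_ja_{r-2}+(1-\pi_j)a_r\le\frac{2n}\sigma a_{r-1}.$$
Hence $\mathbb P(E)\ge\sigma^2p_0/(2n)=\zeta/\eta$.

Let $g$ be the vector $\hat g$ computed from exact probabilities. Then $\|g\|_\infty\le\mathbb P(E)$, and
$$\langle g,\mathbf 1_G-w\rangle=\mathbb E\big[(\mathbb 1_{E_1}-\mathbb 1_{E_0})(S_G-\langle w,x\rangle)\big]\ge\frac{\mathbb P(E)}{4n}.$$
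By (1), $\|\hat g-g\|_\infty\le3\eta\,\mathbb P(E)$. Since $(\frac1{4n}-3n\eta)/(1+3\eta)\ge\gamma$, the step is productive.

*(b)* Each denoised step uses $O(n)$ averages over the sampled sets. By (F3), a union bound and (1), the following holds with probability at least $1-\delta/2$. Every value of $\bar{\mathbb P}$ used in this walk is within $3\eta u+3\zeta$ of its true value $u$, where $u$ is taken over both $(x,y)$ and $F\sim\mathrm{Round}(w)$. Also, at each step the average error of the sampled sets is at most $(1+\eta)$ times the expected error, plus $2\zeta$. Assume these events.

If $\mathrm{Round}(w)$ has expected error at most $\varepsilon/4$, the step lists a hypothesis of error at most $\varepsilon/2$. Suppose instead that its expected error exceeds $\varepsilon/4=25\varepsilon_0$. We show that the step is productive.

Define the *clean label* $y^\circ=\mathbb 1[\langle\mathbf 1_G,\pi\rangle\ge r-\frac12]$, which depends only on $z$. By (F1), when $y^\circ=1$ we have $\mathbb P[S_G<r\mid z]\le n\,\mathbb P[S_G=r-1\mid z]$. When $y^\circ=0$ we have $\mathbb P[S_G\ge r\mid z]\le n\,\mathbb P[S_G=r\mid z]$. Therefore
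$$q:=\mathbb P[y\ne y^\circ]\le np\le\frac{\sigma\varepsilon_0}{4n}.$$

If the step mirrors the problem, also replace $y^\circ$ by $1-y^\circ$ and $\pi$ by $\mathbf 1-\pi$. In either case, $Z=\{y^\circ=1\}$ meets the condition of Lemma 3. The step works with the kind of error whose estimate is larger, so
$$\mathbb P[y=1,S_F<r]\ge\frac{(1-3\eta)\,12.5\,\varepsilon_0-6\zeta}{1+3\eta}\ge11\varepsilon_0.$$
Thus $\bar\phi\ge11\varepsilon_0-q\ge10\varepsilon_0$, and Lemma 3 gives $\langle g^\circ,\mathbf 1_G-w\rangle\ge0.8\,\sigma\bar\phi$.

It remains to compare $\hat g$ with $g^\circ$. For fixed $F$ and $z$, we have the identity
$$\pi_j\,\mathbb P[S_F<r]=\mathbb P[S_F<r,\ x_j=1]+\sigma(1-\sigma)\,\mathbb 1[j\in F]\,\mathbb P[S_{F\setminus\{j\}}=r-1].$$
For $j\notin F$ this is independence. For $j\in F$, both sides equal
$$\pi_j\,\mathbb P[S_{F\setminus\{j\}}<r-1]+\pi_j(1-\pi_j)\,\mathbb P[S_{F\setminus\{j\}}=r-1].$$

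So (2), evaluated with exact probabilities and with $y^\circ$ in place of $y$, is precisely $g_j^\circ$. Returning to $y$ changes it by at most $2q$. Since $0\le g^\circ_j\le\bar\phi$,
$$\|\hat g-g^\circ\|_\infty\le2q+3\eta(\bar\phi+2q)+6\zeta\le0.2\,\sigma\bar\phi/n.$$
Hence $\langle\hat g,\mathbf 1_G-w\rangle\ge0.6\,\sigma\bar\phi$ and $\|\hat g\|_\infty\le1.1\,\bar\phi$. The step is productive. ∎

**Proof of Theorem 1.** Use empirical frequencies from $m=O\big((n^2+\log\frac1\delta)/(\eta\zeta)\big)$ examples, which is the stated bound. By (F3) and a union bound over $\mathcal Q$, they are accurate with probability at least $1-\delta/2$.

Except with a further probability $\delta/2$, the list contains a hypothesis of error at most $\varepsilon/2$. This is immediate when $r\in\{0,|G|+1\}$, and follows from Proposition 1 otherwise. By (1), the returned hypothesis has error at most
$$\frac{(1+\eta)\varepsilon/2+4\zeta}{1-\eta}\le\varepsilon.$$
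Every listed hypothesis is admissible, because rounding preserves $k$.

There are $O(n^2)$ walks, each with polynomially many steps. Projection onto $\mathcal W_k$ subtracts a common number from all coordinates and clips them to $[0,1]$. Each step thus adds only polynomially many bits to a common denominator of $w$. The running time is polynomial in $m$. ∎

**Proof of Theorem 2.** We may assume $\kappa\le n$. Run Algorithm 1 without the denoised walk, with
$$p_0=\frac{\varepsilon}{2(\kappa+1)}\Big(\frac\sigma n\Big)^\kappa,$$
and add the all-but-$\kappa$ hypothesis on $F=N$ to the list.

If $|G|\le\kappa$, the target is constant and an equivalent hypothesis is listed. Otherwise, if $p\ge p_0$, Proposition 1(a) applies. In the remaining case, (F2) gives
$$\mathbb P[y=1]\le(\kappa+1)(n/\sigma)^\kappa\,\mathbb P[S_G=r]\le\varepsilon/2.$$
The hypothesis on $N$ predicts a change only when the target does, so its error is at most $\varepsilon/2$. The sample bound and the final selection follow as in Theorem 1. ∎

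**Proof of Theorem 4.** Fix an agent $i$ and use confidence parameter $\delta/(n+1)$. Let $x^t$ be its labelling in round $t$. Let $y^t$ indicate an intended change between rounds $t$ and $t+1$, and let $\tilde y^t$ indicate the observed change.

Given the earlier rounds and the opinion of $i$ in round $t$, the coordinates of $x^t$ are independent with marginals in $[\sigma,1-\sigma]$. Hence every $\mathcal D_t$ is $\sigma$-smooth, and so is $\bar{\mathcal D}$.

For an event $E=\{y=b,\ x\in A\}\in\mathcal Q$ and $s\in[0,\frac13]$, define
$$\hat{\mathbb P}_s(E)=\frac1m\sum_{t=1}^m\mathbb 1[x^t\in A]\,\frac{\mathbb 1[\tilde y^t=b]-s}{1-2s}.$$
For $s=\sigma_i$, the $t$-th summand has conditional mean $\mathbb 1[(x^t,y^t)\in E]$ given the rounds up to $t$. That indicator has conditional mean $\mathcal D_t(E)$ given the rounds before $t$.

Apply Azuma's inequality to both martingales and take a union bound over $\mathcal Q$. For $m=O(\zeta^{-2}(n^2+\log\frac1\delta))$, except with probability $\delta/(2n+2)$, both $\hat{\mathbb P}_{\sigma_i}(E)$ and the frequency of $(x^t,y^t)\in E$ lie within $\zeta/2$ of $\bar{\mathcal D}(E)$, for all $E\in\mathcal Q$.

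Run Algorithm 1 for every $s$ in a grid of spacing $\zeta/20$. Since $\hat{\mathbb P}_s(E)$ is $9$-Lipschitz in $s$, one grid value gives estimates within $\zeta$ of $\bar{\mathcal D}$. Condition on the trajectory, which fixes $\bar{\mathcal D}$. As in Theorem 1, this run lists a hypothesis of $\bar{\mathcal D}$-error at most $\varepsilon/2$, except with probability $\delta/(2n+2)$.

Among all candidates from all runs, return the one with the smallest fraction $f$ of disagreements with the observed labels $\tilde y^t$. A candidate's estimated error is $(f-s)/(1-2s)$, so this choice minimises the estimated error for every $s$. Its $\bar{\mathcal D}$-error is therefore at most $\varepsilon/2+4\zeta$. It disagrees with $y^t$ in at most a fraction $\varepsilon/2+5\zeta\le\varepsilon$ of the rounds. A union bound over the agents completes the proof. ∎
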